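# Equilibrium and Declining Prices in Two-Unit Sequential Auctions with Risk-Averse Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prices of identical objects sold in sequence often fall. McAfee and Vincent (1993) explained this by risk aversion in a two-unit auction. Their analysis needs nondecreasing absolute risk aversion, without which an increasing equilibrium need not exist. We remove this restriction. We consider unit-demand bidders with independent, identically distributed private types. Equilibria are symmetric and possibly mixed, with no overbidding and with truthful bids in a final second-price stage. With two units and concave utility, we prove that an equilibrium exists and that expected prices weakly decline in every equilibrium. The decline is strict for strictly concave utility and non-degenerate values. In the second-price format, risk attitudes may be private and heterogeneous. In the first-price format, we assume a common, continuously differentiable utility and an announced winning bid. The restriction to two units cannot be dropped: we construct a three-unit second-price auction with announced winning bids and a common concave utility in which the expected price rises from the first stage to the second.

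**Key words:** sequential auctions, risk aversion, declining price anomaly, equilibrium existence

## 1. Introduction

The theory of sequential auctions makes a sharp prediction. If risk-neutral bidders with independent private values each want one unit, prices in the symmetric equilibrium form a martingale (Weber 1983, Milgrom and Weber 2000). Ashenfelter (1989) found instead that identical lots of wine tend to sell for less later in the day. Risk aversion is a natural explanation, since a bidder who waits faces an uncertain price and will pay a premium to avoid it.

McAfee and Vincent (1993) examined this explanation in the two-unit auction. Prices do decline when equilibrium bids increase with values. However, such an equilibrium is guaranteed only under *nondecreasing* absolute risk aversion. Under the usual assumption of decreasing absolute risk aversion (DARA), a bidder with a higher value is less afraid of waiting, and bidders with lower values may outbid her. She then stays in the market and pushes the second price up. Misallocation thus works against the risk premium. To our knowledge, neither the existence of equilibrium nor the direction of prices has been established in general for this case.

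Pieroth, Kohring, and Bichler (2023) identify risk aversion as one of the main obstacles to solving multi-stage auctions analytically. They learn and verify approximate equilibria for instances with constant absolute risk aversion. This raises two questions that no finite set of experiments can settle. Is there an exact equilibrium to approximate when utility is arbitrary? And what do all such equilibria predict?

### 1.1. Contributions

We answer both questions for two units and independent private types. Throughout, equilibria are symmetric, involve no overbidding, and are truthful in a final second-price stage.

First, an equilibrium exists for every bounded value distribution and concave utility (Theorem 4.1). Second, expected prices weakly decline in *every* equilibrium, and strictly so with strict risk aversion and non-degenerate values (Theorem 4.2). The risk premium is therefore never outweighed by misallocation. In the second-price format, each bidder's utility function may be private information. In the first-price format, utility is common and continuously differentiable, and the winning bid is announced.

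Third, we study more than two units. Some price inequalities survive under conditions on announcements and ties (Theorem 5.1). A general decline does not: with three units and announced winning bids, the expected price in a second-price auction can rise (Theorem 5.2).

The price theorem does not require solving for the equilibrium. We order bidders by their first bids and use only the incentives of the *record holders*, whose values are at least those of everyone who bids less.

## 2. Related Work

### 2.1. Risk aversion and price trends

The closest work is McAfee and Vincent (1993), to whom the risk-premium argument for increasing equilibria is due. Their condition on utility was an early reason to look for other explanations (Bernhardt and Scoones 1994).

Later work restores monotonicity through other assumptions on preferences. Mezzetti (2011) uses aversion to price risk. Hu and Zou (2015) allow general utilities and any number of units, provided that marginal utility is log-supermodular in payment and type. Their condition is compatible with DARA when there is background risk. For a payoff $u(v-p)$, however, it is again nondecreasing absolute risk aversion. We assume no such condition, and our equilibria may be inefficient.

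Lebrun (2024) obtains declining prices with risk-neutral bidders from inefficient equilibria of the sequential second-price auction. Narayan, Prebet, and Vetta (2019) show that prices can rise under complete information and multi-unit demand. Neither result concerns risk aversion.

### 2.2. Existence of equilibrium

Athey (2001) and Reny (2011) rely on monotone best replies, which are unavailable here. Jackson and Swinkels (2005) treat single-stage private-value auctions, whereas in our first stage the payoff from losing depends on who else loses. The existence theorem of Myerson and Reny (2020) for multi-stage games concerns approximate equilibria and needs payoffs that are continuous in actions. Our proof combines distributional strategies (Milgrom and Weber 1985) with a price player in the style of Arrow and Debreu (1954).

## 3. The model

### 3.1. Sequential Auctions

**Definition 3.1 (Sequential auction).** There are $N$ bidders and $T<N$ identical units.

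1. A type $\theta=(v,u)$ consists of a value $v\in[0,V]$ and a utility $u:\mathbb R\to\mathbb R$. The utility is continuous, strictly increasing, and concave on $[0,\infty)$, with $u(0)=0$.
2. Types are private and drawn independently from a distribution $F$ with compact support $\Theta$. Utilities carry the topology of locally uniform convergence. The lowest value in $\Theta$ is $\underline v$.
3. In stage $t$, the remaining bidders submit bids in $[0,V+1]$. The highest bid wins. Ties are broken by independent uniform tickets on $[0,1]$, drawn after bidding.
4. The winner pays $p_t$, which is the highest bid (*first-price*) or the second-highest bid (*second-price*). She receives $u(v-p_t)$ and leaves. A bidder who never wins receives $0$.
5. Unless stated otherwise, the winning bid and its ticket are announced, and nothing else.

The distribution $F$ may have atoms and gaps.

**Definition 3.2 (Equilibrium).** An *equilibrium* is a symmetric, possibly mixed, ex-ante Nash equilibrium in which nobody bids above her value and, in the second-price format, last-stage bids equal values. Deviations are unrestricted. An equilibrium is *tie-free* if, almost surely, no two bidders submit the same bid in any stage.

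In the two-unit second-price auction, announcements are irrelevant. Some results for the first-price format need one more assumption.

**Assumption 3.1.** If the format is first-price, all types have the same utility $u$, and $u$ is continuously differentiable on $(0,\infty)$.

This includes, for example, $u(x)=x^\alpha$ for $x\ge0$ and $0<\alpha\le1$.

### 3.2. Ranks and Continuation Prices

Let $G$ be the distribution function of a first-stage bid. A bidder with bid $x$ and ticket $\xi$ has *rank* $G(x-)+\xi\,(G(x)-G(x-))$. Ranks are uniform on $[0,1]$, and the highest rank wins.

Let $b$ be the left-continuous quantile function of $G$, with $b(0)=b(0+)$. Let $\pi$ be the joint law of rank and type, and define
$$\mu_q(\cdot)=\pi([0,q]\times\cdot),\qquad H(q)=q^{N-1}.$$
The measure $\mu_q$ has mass $q$, and $H$ is the distribution of the highest opposing rank.

The announcement reveals the winner's rank $q$. Given $q$, the losers' types are independent with law $\mu_q/q$, and their own past bids serve only as private randomization. In equilibrium, play after almost every announcement is therefore an equilibrium of the smaller auction with this prior.

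Let $W(\theta,q)$ be the supremum of the continuation payoffs of type $\theta$ after losing to rank $q$. Her *continuation price* $c(\theta,q)\in[0,v]$ is defined by $u(v-c(\theta,q))=W(\theta,q)$. The payoff and expected first-stage payment at rank $r$ are
$$
\begin{aligned}
\text{second-price:}\quad&U(\theta,r)=\int_0^r u(v-b)\,dH+\int_r^1W\,dH, &&P(r)=\int_0^r b\,dH,\\
\text{first-price:}\quad&U(\theta,r)=H(r)\,u(v-b(r))+\int_r^1W\,dH, &&P(r)=H(r)\,b(r).
\end{aligned}\tag{1}
$$
In both formats, the winner's rank $R$ satisfies
$$H(r)\,\mathbb E[p_1\mid R=r]=P(r).\tag{2}$$

## 4. Two Units

### 4.1. Existence

**Theorem 4.1.** Let $T=2$ and let Assumption 3.1 hold. Then each format has an equilibrium.

The proof is in Appendix B. We let bidders buy ranks in a finite market and pass to a limit. The difficulty is that an interval of ranks might sell at a single price, which random tie-breaking could not implement. We exclude this by considering the lowest value in the interval. Her payoff is strictly convex in her rank there, unless her value equals the price.

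### 4.2. Declining Prices

**Theorem 4.2.** Let $T=2$ and let Assumption 3.1 hold. In every equilibrium of either format, the first-stage winning bid $B$ satisfies
$$\mathbb E[p_2\mid B]\le\mathbb E[p_1\mid B]\quad\text{almost surely.}$$
In particular, $\mathbb E p_2\le\mathbb E p_1$, and prices in the first-price format form a supermartingale. If all utilities in $\Theta$ are strictly concave on $[0,\infty)$ and the value is not almost surely constant, then $\mathbb E p_2<\mathbb E p_1$.

The proof, in Appendix C, has three steps.

1. If a risk-averse bidder does not want to raise her bid, then every increase costs at least as much in expectation as the continuation prices it avoids.
2. These inequalities can be added along the sequence of record holders. Hence $P(r)$ is at least the integrated continuation price of a bidder with the highest remaining value.
3. This integral bounds the expected second price from above, however bidders sort in the first stage.

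### 4.3. Approximate Equilibria

A profile is an $\varepsilon$-Nash equilibrium if no deviation gains more than $\varepsilon$ ex ante. This is the notion that Pieroth et al. (2023) aim to verify.

**Corollary 4.1.** Fix a two-unit second-price auction in which all utilities are strictly concave on $[0,\infty)$ and the value is not almost surely constant. There is $\varepsilon>0$ such that $\mathbb E p_2<\mathbb E p_1$ in every symmetric $\varepsilon$-Nash equilibrium with atomless first-stage bids, no overbidding, and a truthful last stage.

The threshold comes from a compactness argument and is not explicit.

## 5. More than Two Units

Let $v_{(T+1)}$ be the $(T+1)$-th highest value. It is the price in a simultaneous Vickrey auction of all units.

**Theorem 5.1.** Let $2\le T<N$. The following hold in both formats.

1. Under Assumption 3.1, every equilibrium has $\mathbb E p_T\le\mathbb E p_{T-1}$.
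2. If nothing is announced, every tie-free equilibrium has $\mathbb E p_2\le\mathbb E p_1$.
3. If winning bids are announced, every tie-free equilibrium has $\mathbb E p_t\ge\mathbb E v_{(T+1)}$ for all $t$.

Parts 2 and 3 allow private risk attitudes in both formats. The theorem does not assert existence. The next result shows that Theorem 4.2 cannot be extended to all consecutive stages.

**Theorem 5.2.** There is a second-price auction with $N=4$, $T=3$, announced winning bids, and a common concave utility that has an equilibrium with $\mathbb E p_2>\mathbb E p_1$.

The construction is in Appendix D. Bidders with the highest value bid low in the first stage. If the announcement reveals a strong market, some of them jump to the top in the second stage. This raises the second price by more than its anticipation raises the first.

## 6. Conclusions

In the two-unit model, the explanation of declining prices by risk aversion needs no assumption on how risk aversion varies with wealth. Under the conditions of Section 4, an equilibrium exists, and misallocation never reverses the decline.

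Existence for general concave utility and $T\ge3$ remains open. The utility in Theorem 5.2 is piecewise linear and is not DARA. We do not know whether DARA implies a decline in every stage when $T\ge3$.

## Appendix A: Preliminaries

In Appendices A and B, $T=2$, Assumption 3.1 holds, and $d=N-2\ge1$.

### A.1. The Last Stage

Let $\mu$ be a measure on $\Theta$ of mass $M\le1$. We write $\mu[0,v)$ for the mass of values below $v$, and similarly $\mu[0,v]$. Consider a single-stage auction with $d+1$ bidders and prior $\mu/M$. Let $w(\theta,\mu)$ be $M^d$ times the supremum of the payoffs of $\theta$ against equilibrium opponents, with $w(\theta,0)=0$. Thus
$$W(\theta,q)=q^{-d}\,w(\theta,\mu_q).\tag{3}$$
In the second-price format, with opposing values $y_1,\dots,y_d$,
$$w(\theta,\mu)=\int u\big((v-\max_j y_j)^+\big)\,d\mu^{\otimes d}.\tag{4}$$

For the first-price format we use the classical differential equation (Maskin and Riley 1984), written in quantiles to allow atoms and gaps. Let $y$ be the value quantile function of $\mu$ on $(0,M]$, and let $\ell=y(0+)$. Put $\lambda=u/u'$ on $(0,\infty)$ and $\lambda(x)=x$ for $x\le0$. Then $\lambda$ is continuous, and concavity gives $\lambda(x')-\lambda(x)\ge x'-x$ for $x'>x$.

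**Lemma A.1.** The equation
$$s\,z'(s)=d\,\lambda\big(y(s)-z(s)\big)\quad\text{for a.e. }s\in(0,M]\tag{5}$$
has a unique bounded, locally absolutely continuous solution $z=z_\mu$. Moreover:

1. The solution is nondecreasing, and $\ell\le z\le y$. If $y\le\tilde y$ on $(0,s]$, the corresponding solutions satisfy $z\le\tilde z$ there.
2. The first-price auction has an equilibrium, and $z$ is the bid quantile function of every equilibrium.
3. We have $w(\theta,\mu)=\max_{0\le s\le M}s^d\,u(v-z(s))$. Both $\mu[0,v)$ and $\mu[0,v]$ are maximizers.

*Proof.* Suppose $y\le\tilde y$. Wherever $z>\tilde z$, we have $s(z-\tilde z)'\le-d(z-\tilde z)$. So $s^d(z-\tilde z)^+$ is nonincreasing. It tends to $0$ at $0$, and hence vanishes. This proves comparison and uniqueness.

A Carathéodory solution started at $z(\delta)=\ell$ stays between $\ell$ and the nondecreasing function $y$. It therefore satisfies $0\le z'\le d\lambda(V)/s$. Letting $\delta\to0$ and applying Arzelà–Ascoli gives existence and part 1.

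Fix $v$ and put $\phi(s)=s^du(v-z(s))$. Where $z<v$,
$$\phi'=d\,s^{d-1}u'(v-z)\,[\lambda(v-z)-\lambda(y-z)],$$
which has the sign of $v-y(s)$. If $v>\ell$, then $\phi$ is positive and increasing up to $\mu[0,v)$, constant up to $\mu[0,v]$, and no larger afterwards. If $v\le\ell$, its maximum is $0$ and is attained at the stated points.

In particular, $z(s)<y(s)$ whenever $y(s)>\ell$. So $z$ is strictly increasing except where $y=z=\ell$. Since $z$ is continuous, the supremum payoff against bids $z$ is $M^{-d}\max\phi$. Hence bidding $z(s)$ at value quantile $s$ is an equilibrium.

Now take any equilibrium, with bid quantile function $\zeta$. A bid at an atom must equal the bidder's value, since otherwise a small increase pays. Values above $\ell$ can secure a positive payoff, so they avoid atoms. Bids below $\ell$ have probability zero: otherwise every type could secure a payoff bounded away from $0$, while the lowest bids would earn almost $0$.

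The function $\log u$ is strictly concave on $(0,\infty)$. Thus $u(v-x')/u(v-x)$ strictly increases in $v$ for $x<x'<v$, and higher values bid weakly more. It follows that almost every $s$ maximizes $t\mapsto t^du(y(s)-\zeta(t))$. For $t<s$, this gives
$$u'(V)\,(\zeta(s)-\zeta(t))\le\big((s/t)^d-1\big)\,u(V).$$
So $\zeta$ is locally Lipschitz. The first-order condition is (5), which holds trivially where $y=\zeta=\ell$. Hence $\zeta=z$. ∎

**Lemma A.2.** In both formats:

1. The function $w$ is jointly continuous, with the weak topology on measures.
2. The number $w(\theta,\mu)$ depends only on the part of $\mu$ with values below $v$. It is zero exactly when that part is zero.
3. Suppose $\mu\ne0$ has no values below $x$, and $x\le v$. Then $w(\theta,\mu)\le M^du(v-x)$, with equality exactly when $v=x$ or $\mu$ has no values above $x$.

*Proof.* For the second-price format, use (4). For the first-price format, parts 2 and 3 follow from Lemma A.1. For part 1, extend $y$ by $V$ on $(M,1]$. Weak convergence of measures implies almost everywhere convergence of quantile functions. By Arzelà–Ascoli and uniqueness, the solutions of (5) converge locally uniformly. The factor $s^d$ controls a neighborhood of $0$. ∎

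### A.2. Regular Pairs

Consider a law $\pi$ of rank and type with uniform first marginal and second marginal $F$. Let $b$ be a nondecreasing, left-continuous bid function with $b(0)=b(0+)$. Define $U$ by (1) and (3).

**Definition A.1 (Regular pair).** The pair $(\pi,b)$ is *regular* if:

- **(R1)** $b(r)\le v$ for $\pi$-almost every $(r,\theta)$, and $b$ is continuous in the first-price format.
- **(R2)** For every $(r,\theta)\in\operatorname{supp}\pi$, the rank $r$ maximizes $U(\theta,\cdot)$.
- **(R3)** We have $b\ge\underline v$. For some $q_1\in[0,1]$, almost all ranks below $q_1$ have value $\underline v$, and $b$ is strictly increasing on $(q_1,1)$.

A *flat* is a maximal open interval on which $b$ is constant. It is *trivial* if $b=\underline v$ there and almost all its ranks have value $\underline v$.

Write $U(\theta,r;x)$ for (1) with $b(r)$ replaced by $x$ in the first-price format. In the second-price format, let $U(\theta,r;x)=U(\theta,r)$. On the closure of a flat with price $x$,
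$$\partial_rU(\theta,r;x)=(N-1)\,g_x(\theta,r),\qquad g_x(\theta,r)=r^du(v-x)-w(\theta,\mu_r).\tag{6}$$

**Lemma A.3.** Suppose that $b(r)\le v$ almost surely and that every flat is trivial. Suppose also that, for almost every $(r,\theta)$ with $r$ outside the flats, $U(\theta,r)\ge U(\theta,r')$ for all $r'>0$ outside the flats. Then $(\pi,b)$ is regular.

*Proof.* Suppose $b(r)<\underline v$ for some $r>0$. Then $(0,r]$ meets no flat. By Lemma A.2(3),
$$U(\theta,r)-U(\theta,0)\ge H(r)\,[u(v-b(r))-u(v-\underline v)].$$
The right side is bounded away from $0$ on $\Theta$. Since $U(\theta,s)\to U(\theta,0)$ uniformly as $s\to0$, small ranks are not optimal, a contradiction.

So $b\ge\underline v$, and the only possible flat has the form $(0,q_1)$. This is (R3). By Lemma A.2(3), every $U(\theta,\cdot)$ is constant on $[0,q_1]$. For value $\underline v$ the constant is $0$, which is optimal. Hence almost every rank maximizes $U(\theta,\cdot)$ on $[0,1]$.

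In the first-price format, a jump of $b$ at $r\in(0,1)$ would make ranks just above $r$ uniformly worse than $r$. So $b$ is continuous. Thus $U$ is continuous in both formats, and optimality extends to the support of $\pi$. ∎

**Lemma A.4.** Every equilibrium induces a regular pair. Every regular pair is induced by an equilibrium.

*Proof.* Take an equilibrium with a flat $(q_0,q_1)$ at price $x$. Bidding $x$ yields the average of $U(\theta,\cdot\,;x)$ over the flat. Slightly higher bids approach $U(\theta,q_1;x)$. If $q_0>0$, then $x>0$, and slightly lower bids approach $U(\theta,q_0;x)$. By continuity, neither deviation is profitable for any type in the support of those who bid $x$.

Choose a type $\theta$ with the lowest value $v\ge x$ in that support. By Lemma A.2(2), $w(\theta,\mu_r)$ is constant on $[q_0,q_1]$.

If $v>x$, then (6) makes her payoff strictly convex in $r$, and increasing if $q_0=0$. One of the two deviations is then profitable. So $v=x$. If the constant $w(\theta,\mu_r)$ were positive, we would have $q_0>0$, and the lower deviation would be profitable. So no value below $x$ has a rank below $q_0$. Higher ranks have values of at least $x$ because nobody overbids. Hence $x=\underline v$.

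Lemma A.2(3) now gives $g_x\ge0$ for all types. If values above $x$ had positive mass in the flat, they would have $g_x(\theta,q_1)>0$ and would prefer a slightly higher bid. So the flat is trivial. Finally, $U(\theta,r')$ is a limit of feasible payoffs for every $r'>0$ outside the flats. Lemma A.3 applies.

Conversely, take a regular pair. Let type $\theta$ draw $r$ from $\pi(\cdot\mid\theta)$ and bid $b(r)$. After announced rank $q$, let her play the last-stage equilibrium for $\mu_q$. Any first-stage bid yields at most $\max_rU(\theta,r)$. In the first-price format this uses the continuity of $b$: every bid lies in its range, below it, or above it. By (R2), the prescribed strategy attains this bound almost surely. ∎

## Appendix B: Proof of Theorem 4.1

We use the following theorem of Glicksberg (1952). A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point.

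**Step 1: A finite market for ranks.** Fix $K\ge2$. A price vector satisfies $0=b_1\le\dots\le b_K\le V+1$. We identify it with the step function equal to $b_k$ on $((k-1)/K,k/K]$.

A demand is a law $\sigma$ on $\{1,\dots,K\}\times\Theta$ with second marginal $F$. Let $D_k$ be the mass of requests for indices at most $k$. A bidder who requests $k$ is assigned a rank $q$ uniformly from $(D_{k-1},D_k]$. This defines measures $\mu_q$ that are continuous in $\sigma$. She evaluates her request by $U(\theta,k/K)$, which is continuous in $(\theta,\sigma,b)$ by Lemma A.2(1).

Map $(\sigma,b)$ to the set of pairs $(\sigma',b')$ that maximize, respectively,
$$\int U(\theta,k/K)\,d\sigma'\qquad\text{and}\qquad\sum_{k<K}(b'_{k+1}-b'_k)\,(k/K-D_k).$$
Both objectives are jointly continuous and are linear in the chosen variable. So there is a fixed point, and at it almost every request is optimal.

Nobody requests $k$ with $b_k>v$, because the last index with price at most $v$ is strictly better. Suppose $\max_k(k/K-D_k)>0$. Then the price increments sum to $V+1$ and occur only at maximizers. For the largest maximizer $k$, this gives $b_{k+1}=V+1$ and hence $D_k=1$, a contradiction.

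Therefore $D_k\ge k/K$, with equality whenever $b_{k+1}>b_k$. A bidder with requested rank $\rho=k/K$ and assigned rank $q$ thus has
$$\rho\le q+1/K,\qquad b(\rho)=b(q)\le v.\tag{7}$$
If $k\ge2$, she weakly prefers $k$ to $k-1$. In both formats, this implies
$$\int_{\rho-1/K}^{\rho}g_{b(q)}(\theta,s)\,ds\ge0.\tag{8}$$

**Step 2: The limit.** Along a subsequence $K\to\infty$, the laws of $(q,\rho,\theta)$ converge weakly to a law $\gamma$. By Helly's theorem, we may assume that prices converge to a nondecreasing function $b$ at its continuity points. Normalize $b$ as in Section A.2, and let $\pi$ be the $(q,\theta)$-marginal of $\gamma$.

Assigned ranks are uniform, so each $\mu_s$ converges weakly. The maps $s\mapsto\mu_s$ are uniformly Lipschitz in total variation. Hence $w(\theta,\mu_s)$ converges uniformly in $(\theta,s)$.

Take $(q,\rho,\theta)\in\operatorname{supp}\gamma$, where $q\in(0,1)$ is a continuity point of $b$, and put $x=b(q)$. This point is a limit of optimal requests. Optimality, (7), and (8) give:

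- **(L1)** $\rho\le q$, $b=x$ on $(\rho,q]$, and $x\le v$.
- **(L2)** $U(\theta,\rho;x)\ge U(\theta,r)$ for all $r$.
- **(L3)** $g_x(\theta,\rho)\ge0$.

Here (L2) is obtained first at continuity points $r$ and then by one-sided limits. If $\rho=0$, (L3) holds because $g_x(\theta,0)=0$.

**Step 3: Flats are trivial.** Let $(q_0,q_1)$ be a flat with price $x$, and fix $q'\in(q_0,q_1)$. Let $S$ be the closure of the set of support points with $q\in(q_0,q')$.

On $S$, we have $\rho\in[q_0,q']$ and $v\ge x$, and (L2) and (L3) hold. Since $\rho<q_1$, (L2) and (6) give $g_x(\theta,\rho)\le0$. Thus $g_x(\theta,\rho)=0$.

Choose a point of $S$ with the lowest value $v$. By Lemma A.2(2), $w(\theta,\mu_r)$ is constant on $[q_0,q']$. If $v>x$, then $U(\theta,\cdot\,;x)$ is strictly convex there and has derivative zero at $\rho$. This contradicts (L2).

So $v=x$ and $w(\theta,\mu_\rho)=0$. No value below $x$ has a rank below $q_0$, and by (L1) none has a higher rank. Hence $x=\underline v$.

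Suppose values above $x$ have positive mass in the flat. Take a support point with $q\in(q_0,q_1)$ and $v>x$. By Lemma A.2(3), $g_x(\theta,\cdot)\ge0$ and $g_x(\theta,q_1)>0$. So $q_1$ is strictly better than $\rho$, contradicting (L2).

**Step 4: Conclusion.** By (L1), $\rho=q$ for almost every rank outside the flats. Hence (L2) and Lemma A.3 show that $(\pi,b)$ is regular. Lemma A.4 gives an equilibrium. ∎

## Appendix C: Proofs of the Price Theorems

The next two lemmas hold for any number of stages. They use only (1), (R1), (R2), compactness of $\Theta$, and the fact that $c(\theta,q)\in[0,v]$ is continuous in $\theta$ and measurable in $q$.

**Lemma C.1.** If $(r_0,\theta)\in\operatorname{supp}\pi$ and $r>r_0$, then
$$P(r)-P(r_0)\ge\int_{r_0}^rc(\theta,q)\,dH(q).$$

*Proof.* In the first-price format, (R1) gives $b(r_0)\le v$. By (R2) and Jensen's inequality,
$$
\begin{aligned}
H(r)\,u(v-b(r))&\le H(r_0)\,u(v-b(r_0))+\int_{r_0}^ru(v-c)\,dH\\
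&\le H(r)\,u\Big(v-\frac{P(r_0)+\int_{r_0}^rc\,dH}{H(r)}\Big).
\end{aligned}\tag{9}
$$
The claim follows because $u$ is strictly increasing.

In the second-price format, suppose first that $b(r)<v$. Let $a(q)$ be the left derivative of $u$ at $v-b(q)$. On $[r_0,r]$ it is finite, positive, and nondecreasing. For every $r'\in[r_0,r]$, concavity and (R2) give
$$\int_{r_0}^{r'}a\,(b-c)\,dH\ge\int_{r_0}^{r'}[u(v-c)-u(v-b)]\,dH=U(\theta,r_0)-U(\theta,r')\ge0.$$
The function $1/a$ is positive and nonincreasing. It is therefore a positive mixture of indicators of initial subintervals of $[r_0,r]$. Integrating the inequalities against this mixture gives $\int_{r_0}^r(b-c)\,dH\ge0$.

The general case follows by continuity in $r$, because $b-c\ge0$ wherever $b\ge v$. ∎

For a continuous *score* $f:\Theta\to\mathbb R$, define the record and its continuation price by
$$\bar f(q)=\max\{f(\theta):(r,\theta)\in\operatorname{supp}\pi,\ r\le q\},\qquad c^*(q)=\min\{c(\theta,q):f(\theta)=\bar f(q)\}.$$

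**Lemma C.2 (Record inequality).** For every $r$, we have $P(r)\ge\int_0^rc^*\,dH$.

*Proof.* Put $c_\varepsilon(q)=\inf\{c(\theta,q):|f(\theta)-\bar f(q)|<\varepsilon\}$. This function is measurable, since the infimum can be taken over a countable dense set of types. By compactness, $c_\varepsilon\uparrow c^*$ as $\varepsilon\downarrow0$.

The function $\bar f$ is bounded, nondecreasing, and right-continuous. Set $r_0=0$. Let $r_{j+1}$ be the first rank with $\bar f(r_{j+1})\ge\bar f(r_j)+\varepsilon$, if there is one. This defines a finite sequence.

By minimality, the record at $r_j$ is attained at that rank. So there is $(r_j,\theta_j)\in\operatorname{supp}\pi$ with $f(\theta_j)=\bar f(r_j)$. We have $c(\theta_j,q)\ge c_\varepsilon(q)$ on $[r_j,r_{j+1})$, and on $[r_j,1]$ for the last index.

Apply Lemma C.1 to the part of each interval that lies in $[0,r]$, and add the results. Since $P(0)=0$, we obtain $P(r)\ge\int_0^rc_\varepsilon\,dH$. Let $\varepsilon\downarrow0$. ∎

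### C.1. Proof of Theorem 4.2

By Lemma A.4, the equilibrium is regular. Use the score $f=v$, with record $\bar v(q)$. By (2) and Lemma C.2, the weak inequality follows once we show
$$H(r)\,\mathbb E[p_2\mid R=r]\le\int_0^rc^*\,dH.\tag{10}$$

**Second-price format.** Given $R=r$, the second-highest rank $q$ has distribution function $H/H(r)$. Given both ranks, the other $N-2$ types are independent with law $\mu_q/q$. Let $Y$ be their highest value, and let $m(q)$ be its conditional mean.

The price $p_2$ is the second-highest value among the $N-1$ losers, so $p_2\le Y$. A type with value $v=\bar v(q)$ has $v\ge Y$. Hence
$$W(\theta,q)=\mathbb E\,u(v-Y)\le u(v-m(q)).$$
So $c^*\ge m$, and (10) follows.

If values are non-degenerate, then $Y$ is non-degenerate for all $q$ near $1$. Strict concavity gives $c^*(q)>m(q)$ for these $q$, and therefore $\mathbb Ep_2<\mathbb Ep_1$.

**First-price format.** Let $\tau(q)=z_{\mu_q}(q)$ be the top second-stage bid after announcement $q$. Lemma A.1(3) gives $c^*=\tau$.

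For $s\le r$ we have $\mu_s\le\mu_r$. So on $(0,s]$, the value quantile function of $\mu_r$ lies weakly below that of $\mu_s$. Lemma A.1(1) gives $z_{\mu_r}(s)\le\tau(s)$. Consequently,
$$H(r)\,\mathbb E[p_2\mid R=r]=\int_0^rz_{\mu_r}(s)\,dH(s)\le\int_0^r\tau\,dH.$$

For strictness, suppose $\mathbb Ep_1=\mathbb Ep_2$. Then $H(r)b(r)=\int_0^r\tau\,dH$ for all $r$, by continuity. The function $\tau$ is continuous by the proof of Lemma A.2. Thus $b$ is continuously differentiable on $(0,1)$, with $Hb'=H'(\tau-b)$. Since values are non-degenerate, (R3) holds with $q_1<1$. There are two cases.

*Case 1: $\bar v$ is constant on some interval $[r',r]\subset(q_1,1)$ with $r'<r$.* Take a support point $(r_0,\theta)$ with $r_0\le r'$ and $v=\bar v(r)$. Then $c(\theta,\cdot)=\tau$ on $(r_0,r]$, and the two ends of (9) are equal. Strict concavity forces $\tau=b(r)$ on this interval, and also $b(r_0)=b(r)$ if $r_0>0$. So $b$ is constant on $(r_0,r]$, contradicting (R3).

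*Case 2: $\bar v$ is strictly increasing on $(q_1,1)$.* Every $r$ in this interval then carries a support point with $v=\bar v(r)$. Choose $r$ with $b'(r)>0$, so that $b(r)<\tau(r)\le v$. The first-order condition of (R2) is
$$u(v-b)-u(v-\tau)=u'(v-b)\,(\tau-b).$$
This contradicts strict concavity. ∎

### C.2. Proof of Corollary 4.1

Suppose not. Then there are such profiles with $\varepsilon\to0$ and $\mathbb Ep_2\ge\mathbb Ep_1$. Pass to a limit $(\pi,b)$ as in Step 2 of Appendix B.

The functions $U$ converge uniformly, and the ex-ante gain from a best deviation is
$$\int\big[\max_sU(\theta,s)-U(\theta,q)\big]\,d\pi.$$
So in the limit every support point is optimal.

With $\rho=q$, conditions (L1) and (L2) hold. Inside a flat, (L3) is a first-order condition, and Step 3 needs it only there and on the closure $S$. Steps 3 and 4 therefore show that the limit is induced by an equilibrium.

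Finally, $\mathbb Ep_1=N\int_0^1(1-q)\,b\,dH$ converges. So does $\mathbb Ep_2$, because $p_2$ is a bounded function of the $N$ ranks and types that is continuous wherever the ranks are distinct. The limit contradicts Theorem 4.2. ∎

### C.3. Proof of Theorem 5.1

For part 1, apply Theorem 4.2 after almost every public history of length $T-2$.

In a tie-free equilibrium, bid distributions are atomless, so payoffs are continuous in a bidder's own bid. Continuation values can thus be computed by backward induction over rational bids. They are measurable in the history and continuous in the type. Every rank $r>0$ is obtained by bidding $b(r)$, so almost every rank is optimal. The last paragraph of the proof of Lemma A.3 then gives (R1) and (R2).

**Part 2.** Without announcements, a bidder can draw all her bids $x_1,\dots,x_T$ in advance. Append $(x_2,\dots,x_T)$ to her type, and let $W$ be the payoff from following this plan. The enlarged type has compact support. Each $x_t$ is atomless, so $W$ is continuous in it. Conditions (R1) and (R2) hold as before.

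Use the score $f=x_2$. After losing to rank $q$, a type with $x_2=\bar f(q)$ wins the second stage almost surely. In the first-price format she pays $Y=\bar f(q)$. In the second-price format she pays the highest second-stage bid $Y$ of $N-2$ draws from $\mu_q/q$. In either case $Y\le v$, and Jensen's inequality gives $c^*(q)\ge\mathbb EY$.

Given that the second-highest first-stage rank is $q$, we also have $p_2\le Y$, where the draws are the $N-2$ lowest-ranked bidders. This proves (10), and the claim follows as before.

**Part 3.** Consider a tie-free equilibrium with $k\ge1$ units and $n>k$ bidders. For $j\ge1$, let $\Lambda_j(q)$ be the expected $j$-th highest value among $n-2$ draws from $\mu_q/q$. Put $\Lambda_0(q)=\bar v(q)$. A bidder's *effective price* is her payment if she wins and her value otherwise. We prove two claims by induction on $k$:

- (a) $P(r)\ge\int_0^r\Lambda_{k-1}\,dH$ for all $r$.
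- (b) Under any strategy, a bidder with $v\ge\bar v(1)$ has an expected effective price of at least the expected $k$-th highest opposing value.

Use the score $f=v$. For $k=1$, we have $c^*=\Lambda_0$. For $k>1$, capping bids at the value never hurts, so we may assume that effective prices are at most $v$. Claim (b) in the continuation and Jensen's inequality then give $c^*\ge\Lambda_{k-1}$. Lemma C.2 yields (a).

The bidder in (b), at first-stage rank $r$, has an expected effective price of at least
$$P(r)+\int_r^1\Lambda_{k-1}\,dH\ge\int_0^1\Lambda_{k-1}\,dH.$$
After one opponent is removed, the $(k-1)$-th highest remaining value is at least the original $k$-th highest. For $k=1$, the record $\bar v(q)$ bounds all opposing values. This proves (b).

By (a),
$$\mathbb Ep_1=n\int_0^1P(r)\,dr\ge n\int_0^1(1-q)\,\Lambda_{k-1}(q)\,dH(q).$$
The right side is the mean of $\Lambda_{k-1}$ at the second-highest rank. Removing the two highest-ranked bidders shows that it is at least the expected $(k+1)$-th highest of all $n$ values. For $k=1$, use that $\bar v(q)$ bounds the values of all bidders but one.

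Apply this in stage $t$ with $k=T-t+1$. The $(k+1)$-th highest remaining value is at least $v_{(T+1)}$. ∎

## Appendix D: Proof of Theorem 5.2

### D.1. The Instance

Values are $0,2,4,7$ with probabilities $0.947$, $0.039$, $0.013$, $0.001$. The utility is piecewise linear, with $u(0)=0$, kinks at $1,3,5$, and successive slopes $16,8,4,1$.

All bids in the first two stages will be below $1$. For $v=2,4,7$, the utility is affine on $[v-1,v]$. So a bidder with value $v$ minimizes her expected *cost*, defined as $(u(v)-\text{payoff})/u'(v)$. Winning in the first two stages costs the price. Reaching the truthful last stage against value $y$ costs $\kappa(v,y)=[u(v)-u((v-y)^+)]/u'(v)$:

| $\kappa(v,y)$ | $y=0$ | $y=2$ | $y=4$ | $y=7$ |
|---|---|---|---|---|
| $v=2$ | 0 | 3 | 3 | 3 |
| $v=4$ | 0 | 3 | 9 | 9 |
| $v=7$ | 0 | 2 | 10 | 42 |

We measure mass in thousandths and put $Z=947$. Ranks become *positions* in $[-Z,53]$. Value $0$ always bids $0$, which is optimal, and fills $[-Z,0]$. For a positive value, bidding $0$ has the same cost as position $0$. Bidding above all opponents has the same cost as the top position.

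In the first stage, values $2$ and $7$ choose positions uniformly in $[0,40]$. Value $4$ chooses uniformly in $[40,53]$.

### D.2. The Second Stage

Let $q>0$ be the announced position. The remaining positive values, of total mass $q$, are arranged on $[0,q]$. Let $A_v(t)$ be the integral of $\kappa(v,y)$ over the mass at positions up to $t$. Position $t$ bids $S_q(t)/(Z+t)$, where $S_q$ is defined below.

There are two opponents. So $(Z+q)^2$ times the expected cost of position $t$ is
$$2\int_0^tS_q+2\int_t^qA_v.\tag{11}$$
Let $C_v(q)$ be the minimum of (11) over $t$.

If $q\le40$, spread values $2$ and $7$ uniformly on $[0,q]$, in their ratio $39:1$, and put $S_q(t)=3t$. Then $A_2=A_7=S_q\le A_4$. The prescribed positions are optimal, and $C_v(q)=3q^2$ for all three values.

If $q=40+m$ with $0<m\le13$, define
$$\Phi(m,j)=m(m-12)-66mj-1521j^2.$$
For $m\le12$, let $j=0$. For $m>12$, let $j$ be the positive root of $\Phi(m,j)=0$. This root satisfies $j\le1/66$ and increases in $m$. Put $k=k(q)=1-j$ and $e=q-j$. Arrange the bidders as follows.

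| Positions | Values | $S_q(t)$ | $S_q(t)-A_7(t)$ |
|---|---|---|---|
| $[0,40k]$ | $2$ and $7$ in ratio $39:1$ | $3t$ | $0$ |
| $(40k,39+k]$ | $2$ | $3t$ | $t-40k$ |
| $(39+k,e]$ | $4$ | $A_4(t)=9t-234$ | $78-32k-t$ |
| $(e,q]$ | $7$ | $A_7(t)$ | $0$ |

The last interval is nonempty only for $m>12$. On it, $A_7-A_4$ increases from $m-6-33j>0$ to $m-6\le7$. Thus $S_q$ has only upward jumps, has slope at least $3$, and is at most $250$. Bids are therefore strictly increasing and below $1$.

The derivative of (11) is $2(S_q-A_v)$. We check each value.

- For $v=2$, the derivative is zero up to $39+k$ and nonnegative afterwards.
- For $v=4$, it is nonpositive before her interval, zero on it, and nonnegative afterwards.
- For $v=7$, measure cost relative to position $0$. It is zero on the first interval, increasing on the second, concave on the third, and constant on the fourth. At $e$, integration gives the value $-\Phi(m,j)\ge0$. This value is zero whenever the fourth interval is used.

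So all prescribed positions are optimal. For $q>40$, the minimal costs are
$$C_2=3q^2,\qquad C_4=3q^2+6\big[(q-39)^2-k^2\big],\qquad C_7=C_4+\Phi(m,j)+2\int_e^q(A_7-A_4).$$
Hence $C_4-C_7=m(12-m)$ for $m\le12$, and $0\le C_7-C_4\le14/66$ for $m>12$.

### D.3. The First Stage

Let position $q\ge0$ bid $C_4(q)/(Z+q)^2$. This is below $1$. It is strictly increasing because $C_4(q)/q^2$ is positive and nondecreasing.

There are three opponents. So $1000^3$ times the expected cost of position $t$ is
$$3\int_0^tC_4+3\int_t^{53}C_v.$$

- Value $4$ is indifferent among all positions.
- Value $2$ is indifferent on $[0,40]$ and loses from higher positions.
- For value $7$, the integral $\int_0^t(C_4-C_7)$ is zero on $[0,40]$. It rises to $288$ at $t=52$ and then falls by less than $1$. So $[0,40]$ is optimal for her too.

The profile is an equilibrium.

### D.4. Prices

If the first winner's position $q$ is negative, all prices are zero. For $q>0$, the distributions of the highest and second-highest of three uniform positions give
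$$(Z+q)^3\,\mathbb E[p_1\mid q]=3\int_0^qC_4(s)\,ds,\qquad(Z+q)^3\,\mathbb E[p_2\mid q]=6\int_0^q(q-t)\,S_q(t)\,dt.\tag{12}$$

Let $S^\circ(t)=3t$ for $t\le40$ and $S^\circ(t)=9t-234$ for $t>40$. Put $I(q)=6\int_0^q(q-t)S^\circ(t)\,dt$. With $k(s)=1$ for all $s\le52$, we have
$$C_4(s)=2\int_0^sS^\circ+6\big(1-k(s)^2\big).$$
For $q\le52$, both expressions in (12) equal $I(q)$.

Now let $52<q\le53$. Since $k$ is nonincreasing, the first expression in (12) is at most
$$I(q)+18\big(1-k(q)^2\big).$$
For the second, note that $S_q\ge S^\circ$ on $[0,q]$. On $(39+k,40]$, the difference is $6(t-39)$, and $q-t\ge12$. So the second expression is at least
$$I(q)+216\big(1-k(q)^2\big).$$
For these $q$ we have $k(q)<1$, and they occur with positive probability. Therefore $\mathbb Ep_2>\mathbb Ep_1$. ∎
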